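# Final Theorems for Incomplete Separators in Graphical Models with Unequal State Spaces

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

The cost of exact calculation in a graphical model is dominated by the largest clique created by the elimination order, measured by its number of joint states. When the graph falls into two pieces at a completely connected separator, the search for an order minimizing this size divides as well. This paper asks what happens when the separator has two or three vertices, is *not* complete, and the variables have different numbers of states. There are three results. (1) At a separator of two vertices the problem still divides exactly. Each piece needs only one number from the other, the value of a minimum cut. (2) For series-parallel graphs (treewidth at most two), this gives a formula for the optimal size, which takes linearly many arithmetic operations to evaluate. It also gives an optimal order in polynomial time. (3) For graphs of treewidth three, with the numbers of states written in binary, the problem is NP-complete. This holds even if deleting two vertices leaves a tree and every number of states is a power of two.

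**Key Words:** *Graphical Model, Markov Tree, Elimination Order, Final Theorem, Weighted Treewidth, Minimum Cut.*

## 1. Introduction and Background

Exact calculation in a graphical model, whether by peeling or by passing messages in a Markov tree, starts from an order in which to eliminate the variables. The order determines which tables are built, and the largest table usually decides whether the calculation is practical. Almond and Kong[1991] call an order *1-optimal* if it makes this table as small as possible. Finding such an order is NP-hard (Arnborg *et al.*[1987]). They therefore recommend reducing the problem with *initial theorems*, which identify variables that can be eliminated first, and *final theorems*, which identify variables that can be eliminated last.

Their final theorem is motivated by models whose pieces overlap in only two or three variables. If the overlap is completely connected, the pieces can be treated separately. Often it is not. In their own pedigree example, Persons 4 and 5 separate the graph but are not neighbors. When all variables have the same number of states, the missing edge of a minimal two-vertex separator can safely be filled in (Bodlaender and Koster[2006]). In most models, however, the numbers of states differ, and then filling in the edge can be very wasteful.

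*Does the search for a 1-optimal order still divide at an incomplete separator of two or three vertices when the numbers of states are arbitrary?* We show that it does for two vertices. For three vertices, the problem is NP-complete even on graphs which such separators break down completely. The boundary between easy and hard thus lies between treewidth two and treewidth three. With equal numbers of states, by contrast, every fixed treewidth can be handled in linear time (Bodlaender[1996]).

## 2. Background

This section fixes the notation, shows by an example what goes wrong with unequal state spaces, and reviews earlier work.

### 2.1 Sizes, Orders and Markov Trees

Let $\mathcal G$ be a graph whose vertex $v$ represents a variable with outcome space $\Omega_v$. The *size* of a set $J$ of vertices is $\prod_{v\in J}|\Omega_v|$. Its *weight* is the logarithm of the size,

$$w(J)=\sum_{v\in J}w(v),\qquad w(v)=\log_2|\Omega_v| .$$

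To *eliminate* a vertex is to join all of its neighbors and then delete it. The vertex and its neighbors at that moment form its *closure*. The *width* of an elimination order is the largest weight of a closure. The least width of any order is written $\tau(\mathcal G)$, and is also known as the *weighted treewidth*. The ordinary *treewidth* is $\tau-1$ when all variables are binary.

A *Markov tree* for $\mathcal G$ is a tree of *nodes* and *links* in which each node is a set of vertices. Every vertex, and every pair of neighbors, must lie in some node, and the nodes containing any one vertex must be connected. Its width is the largest weight of a node.

The tree of cliques built from an order has the same width as the order. Conversely, a Markov tree gives an order of no greater width: repeatedly take an end node, eliminate the vertices found only there, and remove the node. Hence $\tau(\mathcal G)$ is also the least width of a Markov tree.

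A *2-tree* is built from a triangle by repeatedly joining a new vertex to both ends of an existing edge. A graph is *series-parallel* if it is a subgraph of a 2-tree, or equivalently if its treewidth is at most two. Given such a graph with at least three vertices, a 2-tree on the same vertices containing it can be found in linear time (Wald and Colbourn[1983]).

### 2.2 An Example

Almond and Kong discuss two initial theorems. One eliminates *leaves*, whose neighbors are all joined. The other, which they credit to Zhang, eliminates *bridges*, which have two neighbors. With equal state spaces these two rules solve every series-parallel graph.

Now take three variables $s,t,u$ with $q\ge 8$ states each. For each of the three pairs, add two binary variables adjacent to exactly that pair. The resulting nine-vertex graph is series-parallel.

None of $s,t,u$ becomes a leaf or a bridge until all four of its binary neighbors are gone. At that point its closure is $\{s,t,u\}$, of size $q^3$. Eliminating $s,t,u$ first gives closures of size at most $16q$. So the two rules, like the rule of filling in two-vertex separators, can nearly cube the cost.

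### 2.3 Remarks

The closest earlier work on separators is Bodlaender and Koster[2006]. It treats equal state spaces, and covers minimal separators of two vertices and many separators of three. For unequal state spaces, van den Eijkhof, Bodlaender and Koster[2007] give reduction rules that are safe when the weights satisfy suitable inequalities. Theorem 1 below needs no such condition. Bodlaender and Fomin[2005] solve series-parallel graphs for certain costs that depend only on the number of vertices in each node.

On the negative side, Bodlaender, Jansen and Kratsch[2013] prove kernelization lower bounds for weighted treewidth. Hardness is also known for the weighted versions of two related parameters: pathwidth on trees (Mihai and Todinca[2009]) and treedepth on graphs of bounded degree (Dirks *et al.*[2025]). To our knowledge, the complexity of weighted treewidth on graphs of bounded treewidth has not been determined before.

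Two ideas used here are borrowed. Rerouting a tree along a minimum cut, as in Lemma 2, comes from Thomas[1990] and Bellenbaum and Diestel[2002]. Encoding a linear arrangement by a sweep from one copy of a vertex set to another goes back to Arnborg *et al.*[1987].

## 3. Separators of Two Vertices

The final theorem replaces each piece of the graph by a single edge. That edge must be allowed to carry a weight, so we begin by enlarging the class of models slightly. All proofs are in Appendix I.

### 3.1 Networks

A *network* is a graph, possibly with parallel edges, in which each vertex has a weight in $[0,\infty)$ and each edge has a weight in $[0,\infty]$. Vertices and edges are both called *elements*. In a Markov tree for a network, each node is a set of elements. Write $T_x$ for the set of nodes containing $x$. We require:

**(M1)** Each $T_x$ is connected, and it is non-empty if $x$ is a vertex.

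**(M2)** For each edge $e=uv$, either $T_u$ meets $T_v$, or $T_e$ meets both $T_u$ and $T_v$.

Width and $\tau$ are defined as before, now counting the weights of all elements in a node. An edge of finite weight is therefore an optional bridge. It may be kept as an edge, or it may be subdivided by a variable of that weight. An ordinary graph is a network whose edges all have weight $\infty$.

If $T_u$ and $T_v$ are disjoint, their *connecting path* is the shortest tree path from one to the other, including both end nodes. We can always shrink $T_e$ to this path, or to the empty set if $T_u$ meets $T_v$. A tree in which this has been done for every edge is *reduced*. It follows that parallel edges can be merged by adding their weights. An edge of weight zero has no effect on $\tau$, since it can be placed in every node.

A *cut* between $s$ and $t$ is a set of elements, other than $s$ and $t$, which meets every path from $s$ to $t$. Let $\kappa_{\mathcal G}(s,t)$ be the least weight of a cut. In an ordinary graph this is the least weight of a set of variables separating $s$ from $t$, or $\infty$ if they are neighbors.

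### 3.2 The Final Theorem

**Theorem 1.** *Let the network $\mathcal G$ be the union of $\mathcal G_1$ and $\mathcal G_2$, which share exactly two vertices $s,t$ and no edges. Let $z_i=\kappa_{\mathcal G_i}(s,t)$. Form $\mathcal G_1^*$ by adding to $\mathcal G_1$ an edge $e_2=st$ of weight $z_2$. Form $\mathcal G_2^*$ by adding to $\mathcal G_2$ an edge $e_1=st$ of weight $z_1$. Then*

$$\tau(\mathcal G)=\max\{\tau(\mathcal G_1^*),\ \tau(\mathcal G_2^*)\}. \tag{3.1}$$

In the pedigree of Almond and Kong, with $\{s,t\}=\{4,5\}$, the two numbers exchanged are $w(1)+w(2)$ and $\min\{w(7),w(8)\}$.

The two smaller problems are solved independently, so their solutions may disagree about whether $s$ and $t$ share a node. The following procedure reconciles them at no cost.

Choose the names so that $z_2\le z_1$ and $w(t)\le w(s)$. Let $\mathcal T_i$ be an optimal tree for $\mathcal G_i^*$. Call it *closed* if some node contains both $s$ and $t$, and *open* otherwise.

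1) If $\mathcal T_1$ is open and $z_2\ge w(t)$, close it by replacing $e_2$ with $t$ in every node. If $\mathcal T_2$ is open and $z_1\ge w(t)$, close it in the same way.

2) If both trees are now closed, delete $e_1$ and $e_2$, and link a node containing $\{s,t\}$ in one tree to such a node in the other.

3) If $\mathcal T_1$ is open, divide $\mathcal T_2$ into two halves along a minimum cut $Z$ of $\mathcal G_2$ (Lemma 2). In $\mathcal T_1$, replace $e_2$ by $Z$. Attach one half at a node which contained $\{s,e_2\}$ and the other at a node which contained $\{t,e_2\}$.

4) If $\mathcal T_1$ is closed and $\mathcal T_2$ is open, carry out Step 3 with the indices exchanged.

Suppose all variables have the same weight and each piece contains a path from $s$ to $t$. Then both trees are closed after Step 1, and we recover the rule of filling in the edge.

### 3.3 Series-Parallel Graphs

Applying Theorem 1 along the edges of a 2-tree reduces a series-parallel graph to triangles, and a triangle can be solved by hand.

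**Theorem 2.** *Let $\mathcal G$ be a series-parallel graph with $n\ge3$ vertices and arbitrary state spaces. Let $\mathcal K$ be any 2-tree on the same vertices which contains $\mathcal G$. Then*

$$\tau(\mathcal G)=\max_{(s,t,u)}\Big[\,w(s)+\min\{w(t),\,\kappa_{\mathcal G-u}(s,t)\}+\min\{w(u),\,\kappa_{\mathcal G-t}(s,u),\,\kappa_{\mathcal G-s}(t,u)\}\Big], \tag{3.2}$$

*where $(s,t,u)$ runs over the triangles of $\mathcal K$ in all six orders. The formula can be evaluated with $O(n)$ additions and comparisons of weights. A 1-optimal order can be found in polynomial time, with sizes written in binary.*

The cuts in (3.2) can themselves be found by message passing. Give an edge of $\mathcal K$ weight $\infty$ if it belongs to $\mathcal G$, and weight $0$ otherwise. Linking each triangle of $\mathcal K$ to its three edges produces a tree. For a triangle $D=\{s,t,u\}$ with edge $e=st$, set

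$$\mu_{D\Rightarrow e}=\min\{w(u),\ \mu_{su\Rightarrow D},\ \mu_{tu\Rightarrow D}\},\qquad
\mu_{e\Rightarrow D}=w(e)+\sum_{D'\supset e,\ D'\ne D}\mu_{D'\Rightarrow e}. \tag{3.3}$$

The bracket in (3.2) is then $w(s)+\min\{w(t),\mu_{e\Rightarrow D}\}+\mu_{D\Rightarrow e}$.

Return to the example of Section 2.2, and work with sizes. The central triangle contributes $q\cdot4\cdot4$, and each outer triangle contributes $q\cdot8\cdot2$. The size $16q$ found there is therefore optimal.

## 4. Separators of Three Vertices

A graph of treewidth three can be divided, at separators of at most three vertices, into pieces of at most four vertices. Unless P = NP, no rule for such separators can lead to a polynomial algorithm for these graphs.

**Theorem 3.** *Given a graph, the sizes of its variables in binary, and a bound, it is NP-complete to decide whether some elimination order keeps the size of every closure within the bound. This holds even when all sizes are powers of two and deleting two vertices leaves a tree, so that the treewidth is at most three.*

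### 4.1 The Construction

Let $F$ be a tree with vertex set $U$ and positive integer edge weights $\omega$. For $S\subseteq U$, let $\delta(S)$ be the total weight of the edges with exactly one end in $S$. Monien and Sudborough[1988] prove that the following problem is NP-complete, even when the weights are bounded by a polynomial in $|U|$: given $F$ and $k$, can $U$ be ordered so that $\delta(S)\le k$ for every initial segment $S$?

Let $n=|U|$ and let $\Lambda$ be the total edge weight. We may assume $k\le\Lambda$. By doubling, we may also assume that $k$ and all the weights are even. Direct each edge of $F$ arbitrarily, fix a vertex $\rho\in U$, and put

$$M=\Lambda+k+2,\qquad P=(n+2)M,\qquad W=3P-1. \tag{4.1}$$

We build a network $\mathcal N$. It has four *heavy* vertices $a,b,c,d$ of weight $P$. For each $v\in U$ it has two vertices $v^-,v^+$ of weight $M$. Its edges are given in Table 1.

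| Edges | Weight | In $L(S)$ when |
|---|---|---|
| $ab,\ bc,\ cd,\ c\rho^-$ | $\infty$ | never |
| $av^-,\ v^-v^+,\ v^+d$, for each $v\in U$ | $\infty$ | never |
| $u^-v^+$, for each edge $u\to v$ of $F$ | $2\omega(uv)$ | $u\in S,\ v\notin S$ |
| $au^+$, for each edge $u\to v$ of $F$ | $\omega(uv)$ | $u\notin S$ |
| $v^-d$, for each edge $u\to v$ of $F$ | $\omega(uv)$ | $v\in S$ |
| $a\rho^+$ | $1$ | $\rho\notin S$ |
| $ac$ | $M+k$ | never |
| $bd$ | $M+k+1$ | never |

*Table 1. Edges of the network $\mathcal N$*

For $S\subseteq U$, let $L(S)$ consist of $v^+$ for $v\in S$, of $v^-$ for $v\notin S$, and of the edges indicated in the table. An edge $u\to v$ of $F$ contributes $\omega(uv)$ to $L(S)$ if both or neither of its ends are in $S$. Otherwise it contributes $2\omega(uv)$. Hence

$$w(L(S))=nM+\Lambda+\delta(S)+[\rho\notin S], \tag{4.2}$$

where the last term is 1 if $\rho\notin S$ and 0 otherwise.

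The heavy vertices force a Markov tree of width at most $W$ to contain a path of nodes holding both $b$ and $c$. Along this path each $v^-$ must be exchanged for $v^+$, and there is room for only one exchange at a time. By (4.2), the remaining room bounds $\delta$. Lemmas 4a and 4b show that $\tau(\mathcal N)\le W$ exactly when the required order of $U$ exists.

### 4.2 Remarks

The hard instances have exponentially large state spaces. Suppose instead that a graph of treewidth three has between $2$ and $q$ states per variable. Then its optimal size is at most $q^4$, so each node of an optimal tree has at most $4\log_2q$ vertices. Dynamic programming over sets this small, as in Arnborg *et al.*[1987], takes quasi-polynomial time when $q$ is polynomially bounded. Theorem 3 makes no claim about that case.

## 5. Extensions and Applications

Theorem 1 can be used to preprocess any model. Apply it repeatedly, merging parallel edges and discarding edges of weight zero. This divides a graph on $n\ge3$ vertices into at most $n-2$ networks, each of which has three vertices or is 3-connected. Any search that remains is confined to the 3-connected pieces.

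The results also bear on models with only binary variables. Replace each vertex $v$ of integer weight by a complete group of $w(v)$ binary variables, and join groups completely where the vertices were neighbors. This does not change $\tau$. In one direction, substitute groups for vertices. In the other, keep only the whole groups in each node. Ordinary treewidth is therefore given by (3.2), less one, for graphs obtained in this way from series-parallel graphs. It is NP-complete for those obtained from graphs of treewidth three.

Finally, one may wish to minimize the *total* size of the cliques. In a hard instance with $N$ vertices, multiply all the weights by $N$. There are at most $N<2^N$ cliques, so the least total is below $2^{N(W+1)}$ exactly when the original instance has $\tau\le W$. This problem is therefore also NP-hard at treewidth three. For series-parallel graphs, Theorem 2 gives the least total to within a factor of the number of vertices. We do not know whether it can be found exactly in polynomial time.

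## Appendix I. Proofs of Technical Lemmas

Markov trees are taken to be reduced unless they are under construction. We use the Helly property: subtrees of a tree which meet pairwise have a common node.

**Lemma 1: Paths in a network.** *(a) For any path $\pi$ in a network, the union of the sets $T_x$, $x\in\pi$, is connected. (b) If $T_s$ and $T_t$ are disjoint, then every node of their connecting path contains an element, other than $s$ and $t$, of every path from $s$ to $t$.*

List the non-empty sets $T_x$ in their order along $\pi$. Consecutive sets meet by (M2), which proves (a).

For (b), the given node is an end of some link of the connecting path. The sets $T_s$ and $T_t$ lie on opposite sides of that link. Some $T_x$ in the list must therefore contain both ends of the link, and this $x$ is neither $s$ nor $t$. ⊢

The next lemma needs some notation. Let $\mathcal H$ be a network with $z=\kappa_{\mathcal H}(s,t)<\infty$. Let $Z$ be a cut of weight $z$, no proper subset of which is a cut. Let $A$ be the set of elements reachable from $s$ without meeting $Z$, and let $B$ consist of the remaining elements outside $Z$.

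Then $s\in A$ and $t\in B$. An edge in $A$ has its ends in $A\cup Z$, and an edge in $B$ has its ends in $B\cup Z$. By minimality, each edge in $Z$ has one end in $A$ and one in $B$. On a path from $s$ to $t$, everything before the first element of $Z$ lies in $A$, and everything after the last lies in $B$.

**Lemma 2: Dividing a tree into halves.** *Suppose $z\le\min\{w(s),w(t)\}$. Let $e=st$ be a new edge, and let $\mathcal T$ be a Markov tree for $\mathcal H+e$ of width at most $W$. Suppose that $\mathcal T$ is closed or that $w(e)\ge z$. Then there is a tree $\mathcal T_A$ of width at most $W$, whose nodes are subsets of $A\cup Z$, such that:*

*(i) (M1) holds for the elements of $A\cup Z$, and (M2) holds for the edges in $A$;*

*(ii) each edge in $Z$ shares a node with its end in $A$;*

*(iii) some node contains $Z\cup\{s\}$.*

*There is a corresponding tree $\mathcal T_B$ for $B$ and $t$.*

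By symmetry it suffices to construct $\mathcal T_A$. Choose a node $r$ of $\mathcal T$ which contains $\{s,t\}$ if $\mathcal T$ is closed, and $\{s,e\}$ if it is open.

For $x\in Z$, let $S_x=T_x$ if this is non-empty. Otherwise $x$ is an edge whose ends share a node, and we let $S_x$ consist of one such node. Add $x$ to every node of the smallest subtree containing $S_x$ and $r$. Then delete $e$ and all elements of $B$ from every node. Properties (i)–(iii) are immediate, so only the width needs checking.

Fix an original node $\mathbf N$, and let $Y\subseteq Z$ be the set of elements newly added to it. We show that the weight deleted from $\mathbf N$ is at least $w(Y)$.

If $t\in\mathbf N$, this holds because $w(t)\ge z\ge w(Y)$. If $e\in\mathbf N$, then $\mathcal T$ is open, and it holds because $w(e)\ge z$.

Suppose that neither $t$ nor $e$ is in $\mathbf N$. We claim that $(Z-Y)\cup(\mathbf N\cap B)$ is a cut in $\mathcal H$. Take a path from $s$ to $t$, and let $x$ be its last element in $Z$. If $x\notin Y$, the path meets $Z-Y$. If $x\in Y$, let $\pi\subseteq B$ be the part of the path after $x$. As in Lemma 1(a), the set

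$$S_x\ \cup\ \bigcup_{y\in\pi}T_y\ \cup\ T_e$$

is connected. It contains $S_x$ and $r$, so it contains $\mathbf N$. We know that $\mathbf N\notin T_e$. If $\mathbf N\in S_x$, then since $x\notin\mathbf N$, the element $x$ is an edge with both ends in $\mathbf N$, and one of those ends is in $\pi$. So in every case $\mathbf N$ contains an element of $\pi$, which proves the claim.

Since $Z$ has minimum weight, the claim gives $w(\mathbf N\cap B)\ge w(Y)$. ⊢

**Proof of Theorem 1.** Take an optimal tree for $\mathcal G$, and delete the elements of $\mathcal G_2$ other than $s$ and $t$. If $s$ and $t$ share a node, the result is a Markov tree for $\mathcal G_1^*$. If not, Lemma 1(b) shows that every node of their connecting path has lost a cut of $\mathcal G_2$, of weight at least $z_2$. We can add $e_2$ to those nodes without exceeding the original width. Thus $\tau(\mathcal G_1^*)\le\tau(\mathcal G)$, and likewise for $\mathcal G_2^*$.

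For the other inequality, let $W$ be the right side of (3.1) and follow the procedure of Section 3.2.

In Step 1, the set $T_t\cup T_{e_2}$ is connected and meets $T_s$, and no node becomes heavier. The same is true for $\mathcal T_2$. After Step 1, an open $\mathcal T_1$ implies $z_2<w(t)$, and an open $\mathcal T_2$ implies $z_1<w(t)$. Step 2 plainly gives a Markov tree for $\mathcal G$ of width at most $W$.

In Step 3, Lemma 2 applies to $\mathcal G_2$ and $\mathcal T_2$, because $z_2<w(t)\le w(s)$ and $w(e_1)=z_1\ge z_2$. Replacing $e_2$ by $Z$ leaves the weights in $\mathcal T_1$ unchanged. Attach $\mathcal T_A$ and $\mathcal T_B$ by the nodes given in (iii).

The nodes containing an element of $Z$ are connected through the former $T_{e_2}$. Those containing $s$, and those containing $t$, are connected through the new links. So (M1) holds. Condition (M2) holds for the edges of $\mathcal G_1$ as before, for the edges in $A$ and $B$ by (i), and for the edges in $Z$ by (ii).

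In Step 4, Lemma 2 applies to $\mathcal G_1$ and $\mathcal T_1$, because $z_1<w(t)\le w(s)$ and $\mathcal T_1$ is closed. The rest of the argument is the same. ⊢

**Lemma 3: Triangles.** *If a network is a triangle, then $\tau$ is the maximum, over the six orders $(s,t,u)$ of its vertices, of*

$$w(s)+\min\{w(t),w(st)\}+\min\{w(u),w(su),w(tu)\}. \tag{A.1}$$

Fix an order and a Markov tree. If $T_s$ and $T_t$ are disjoint, consider the end of their connecting path which contains $s$. By Lemma 1(b), it also contains the edge $st$ and one of $su$, $u$, $tu$.

If $T_s$ and $T_t$ meet, let $\mathbf N$ be a node of $T_s\cap T_t$ nearest to $T_u$. Suppose $u\notin\mathbf N$. The next node toward $T_u$ lacks $s$ or $t$; call the missing vertex $y$. Then $T_y$ and $T_u$ lie on opposite sides of this link, so $\mathbf N$ contains the edge $yu$. Thus $\mathbf N$ contains $s$, $t$, and one of $u$, $su$, $tu$. In both cases the width is at least (A.1).

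For the upper bound, define the *segment* of a side $st$ as follows. It is the single node $\{s,t\}$ if $w(st)\ge\min\{w(s),w(t)\}$. Otherwise it is the linked pair of nodes $\{s,st\}$ and $\{st,t\}$. If $s$ is the heavier end, the segment has width $w(s)+\min\{w(t),w(st)\}$.

Let $x$ be the lightest of the six elements. If $x$ is a vertex, take the segment of the opposite side. If $x$ is an edge, take the segments of the other two sides, and link them at nodes containing their common vertex. In either case add $x$ to every node. This gives a Markov tree. For each segment used, the last minimum in (A.1) equals $w(x)$, so the width is one of the values (A.1). ⊢

**Proof of Theorem 2.** Weight the edges of $\mathcal K$ as in Section 3.3. Edges of weight zero affect neither $\tau$ nor $\kappa$. It is therefore enough to prove (3.2) for every network whose underlying graph is a 2-tree. We use induction on $n$, with Lemma 3 as the case $n=3$.

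If $n>3$, some edge $xy$ lies in two or more triangles. Deleting $x$ and $y$ leaves one component for each of these triangles. Let $\mathcal G_1$ be induced by $x$, $y$ and one component, and let $\mathcal G_2$ be formed by all the remaining edges. After parallel edges are merged, $\mathcal G_1^*$ and $\mathcal G_2^*$ are networks on smaller 2-trees. Each triangle of $\mathcal K$ belongs to exactly one of them. By Theorem 1, it remains to show that the cut values in (3.2) are unchanged.

A path between two vertices of $\mathcal G_1$ can use $\mathcal G_2$ only to pass between $x$ and $y$. In a cut of $\mathcal G_1^*$, the edge $e_2$ can therefore be replaced by a minimum cut of $\mathcal G_2$. Conversely, take a cut of the whole network, and consider its elements in $\mathcal G_2$ other than $x,y$. If they separate $x$ from $y$ in $\mathcal G_2$, they can be replaced by $e_2$. If they do not, they can be dropped.

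The same argument applies after deleting a vertex of $\mathcal G_1$ other than $x$ and $y$. If $x$ or $y$ is deleted, neither $\mathcal G_2$ nor $e_2$ carries any path. So the cut values for triangles of $\mathcal G_1^*$ are unchanged, and symmetrically for $\mathcal G_2^*$. This proves (3.2).

Next consider (3.3), with $D=\{s,t,u\}$ and $e=st$. The paths from $s$ to $t$ which avoid $u$ use either $e$ or the branch of another triangle $D'$ on $e$. These branches are in parallel, so their cut values add. Each branch consists of two subnetworks in series, joined at the third vertex of $D'$, so its cut value is the minimum in (3.3). By induction, $\mu_{e\Rightarrow D}=\kappa_{\mathcal K-u}(s,t)$.

One inward pass and one outward pass compute all the messages. With prefix and suffix sums at each edge, they take $O(n)$ operations.

To construct an optimal tree, follow the induction. This takes $n-3$ applications of the procedure of Section 3.2, and (3.3) supplies the minimum cuts. After each application, absorb any node contained in a neighboring node. The number of nodes then never exceeds the number of elements between applications. Every finite weight that occurs is the weight of a set of original variables, so comparisons can be made exactly on products of sizes. The total time is polynomial, and Section 2.1 converts the tree into an order. ⊢

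In the remaining proofs $\mathcal N$ is the network of Section 4.1. By (4.1), a node of weight at most $W$ has at most two heavy vertices. If it has two, its other elements weigh at most

$$P-1=(n+1)M+\Lambda+k+1<(n+2)M. \tag{A.2}$$

**Lemma 4a: An order gives a tree.** *If $U$ has an order $v_1,\dots,v_n$ with $\delta(S_i)\le k$ for all $S_i=\{v_1,\dots,v_i\}$, then $\tau(\mathcal N)\le W$.*

Put $S_0=\emptyset$, and arrange the following nodes in a path. Begin with

$$\{a,b,ac\}\cup L(\emptyset),\qquad \{b,c,ac\}\cup L(\emptyset).$$

For $i=1,\dots,n$ in turn, continue with

$$\{b,c,v_i^+\}\cup L(S_{i-1}),\qquad \{b,c,v_i^-\}\cup L(S_i).$$

End with

$$\{b,c,bd\}\cup L(U),\qquad \{c,d,bd\}\cup L(U).$$

By (4.2) and (A.2), every node has weight at most $W$. Every element occupies an interval of the path, and the ends of each edge of infinite weight share a node.

Consider an edge $u^-v^+$ of finite weight. If $v$ precedes $u$ in the order, its ends share a node. Otherwise its interval begins at a node containing $u^-$ and ends at one containing $v^+$. The interval of an edge $au^+$ runs from the first node to a node containing $u^+$. The interval of an edge $v^-d$ runs from a node containing $v^-$ to the last node. The edges $ac$ and $bd$ visibly meet both their ends. So (M2) holds. ⊢

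**Lemma 4b: A tree gives an order.** *If $\tau(\mathcal N)\le W$, then $U$ has an order in which $\delta(S)\le k$ for every initial segment $S$.*

Take a Markov tree of width at most $W$. The ends of each edge of infinite weight share a node.

*The central path.* No node has three heavy vertices, so the Helly property gives $T_a\cap T_c=T_b\cap T_d=\emptyset$. Let $R=T_b\cap T_c$, which is non-empty and misses both $T_a$ and $T_d$. Let $X_1,\dots,X_m$ be the path in $R$ from the node nearest $T_a$ to the node nearest $T_d$. Let $X_0$ be the neighbor of $X_1$ toward $T_a$, and let $X_{m+1}$ be the neighbor of $X_m$ toward $T_d$.

Since $T_b$ meets $T_a$, we have $b\in X_0$. As $X_0\notin R$, it follows that $c\notin X_0$. Similarly $c\in X_{m+1}$ and $b\notin X_{m+1}$. In particular $X_0\neq X_{m+1}$, so $X_0,\dots,X_{m+1}$ is part of the connecting path from $T_a$ to $T_d$.

Write $\ell_j$ for the link $X_jX_{j+1}$. Each $\ell_j$ has $T_a$ wholly on its left and $T_d$ wholly on its right. Moreover, $T_c$ is wholly to the right of $\ell_0$, and $T_b$ is wholly to the left of $\ell_m$. Each of $X_1,\dots,X_m$ is subject to (A.2).

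*States at a link.* Since $T_{v^-}$ meets $T_a$, the nodes $X_j$ containing $v^-$ form an initial segment. Since $T_{v^+}$ meets $T_d$, those containing $v^+$ form a final segment.

Say that $v$ is *waiting* at $\ell_j$ if $v^+\notin X_j$. In that case $T_{v^+}$ is wholly to the right of $\ell_j$. Say that $v$ is *done* at $\ell_j$ if $v^-\notin X_{j+1}$. In that case $T_{v^-}$ is wholly to the left.

No $v$ is both waiting and done, because $T_{v^-}$ meets $T_{v^+}$. Both ends of $\ell_j$ contain $v^-$ unless $v$ is done, and both contain $v^+$ unless $v$ is waiting. Together with (M2), this gives:

$(*)$ If every $v$ is waiting or done at $\ell_j$, and $S$ is the set of those done, then both ends of $\ell_j$ contain $L(S)$.

*The two end links.* The node $X_1$ contains the edge $ac$, of weight $M+k$. If some $v$ were neither waiting nor done at $\ell_0$, then $X_1$ would also contain $n+1$ vertices of weight $M$, contradicting (A.2). So $(*)$ applies at $\ell_0$.

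Furthermore $\rho$ is not done at $\ell_0$, since $T_{\rho^-}$ meets $T_c$. Now (4.2) and (A.2) give $\delta(S)=0$. As $F$ is connected and $\rho\notin S$, we have $S=\emptyset$. Every $v$ is waiting at $\ell_0$.

In the same way, $X_m$ contains the edge $bd$, of weight $M+k+1$, and $(*)$ applies at $\ell_m$. Here (4.2) and (A.2) give $\delta(S)+[\rho\notin S]=0$, so $S=U$. Every $v$ is done at $\ell_m$.

*The order.* Let $j(v)$ be the first index with $v^+\in X_{j(v)}$. By what was just shown, $1\le j(v)\le m$. Since $v$ is waiting at $\ell_{j(v)-1}$, the node $X_{j(v)}$ contains both $v^-$ and $v^+$.

Each of $X_1,\dots,X_m$ contains at least one of $u^-,u^+$ for every $u$. By (A.2), it contains both for at most one $u$. So the indices $j(v)$ are distinct, and we order $U$ by them.

Fix $v$, put $j=j(v)$, and let $S=\{u:j(u)<j\}$. For $u\in S$ we have $u^+\in X_j$, hence $u^-\notin X_j$, so $u$ is done at $\ell_{j-1}$. Every $u\notin S$ is waiting there. By $(*)$, the node $X_j$ contains $L(S)\cup\{v^+\}$. Then (4.2) and (A.2) give $\delta(S)\le k+1$. Both $\delta(S)$ and $k$ are even, so $\delta(S)\le k$.

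This covers every proper initial segment, and $\delta(U)=0$. ⊢

**Proof of Theorem 3.** An elimination order is a certificate, so the problem is in NP.

Form an ordinary graph $\mathcal G$ from $\mathcal N$ by subdividing each edge of finite weight with a new vertex of that weight. Give each vertex $x$ exactly $2^{w(x)}$ states, and take $2^W$ as the bound. All weights are polynomially bounded positive integers, so these numbers have polynomial length in binary.

A Markov tree for $\mathcal G$ is also one for $\mathcal N$, with each new vertex standing for its edge. Conversely, take a reduced tree for $\mathcal N$ of width at most $W$. For each edge $e=xy$ of finite weight with $T_e$ empty, attach a node $\{x,y,e\}$ to a node containing $x$ and $y$. Every finite edge weight is at most $2M<P$, so the new node has weight at most $W$. The result is a Markov tree for $\mathcal G$.

Hence $\tau(\mathcal G)\le W$ exactly when $\tau(\mathcal N)\le W$. By Lemmas 4a and 4b, this happens exactly when $(F,k)$ is a positive instance of the problem of Monien and Sudborough.

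Finally, delete $a$ and $d$ from $\mathcal G$. The edges $v^-v^+$ and the subdivided edges $u^-v^+$ form a tree, because $F$ is a tree. The path $b,c$ hangs from $\rho^-$, and every other subdividing vertex has degree one. So what remains is a tree. Take a Markov tree for it with two vertices in each node, and add $a$ and $d$ to every node. This shows that $\mathcal G$ has treewidth at most three. ⊢
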